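\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{How Far Does a Voltage Reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee, Cloninger, Freund and Oslandsbotn proposed grounded voltage functions as a local substitute for Laplacian eigenfunctions in dimensionality reduction. They proved that these functions decay away from their source when the data is uniform on a sphere or a disk. We determine the best locality guarantee that holds for all data.

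Consider any metric space, any probability measure, any kernel of range $r$, and a ground weight $\rho$. We show that the largest possible voltage at distance $Lr$ from the source is attained by $L$ point masses on a line. It lies between $U_{L+1}$ and $U_L$, where $U_L=2/(1+T_L(1+\rho L/2))$ and $T_L$ is the Chebyshev polynomial. This determines the worst-case radius of the effective support to within one kernel radius. For small $\rho$, that radius has order $r\rho^{-1/3}$.

In $\R^d$ we also find the largest possible volume of the effective support. In units of $r^d$, it has order $\rho^{-d/3}$ for $d\le2$, order $\rho^{-1}\log^{-3}(1/\rho)$ for $d=3$, and order $\rho^{-1}$ for $d\ge4$. This gives lower bounds, valid for every distribution, on the number of landmarks that an embedding needs.
\end{abstract}

\section{Introduction}
Spectral embeddings describe a point cloud by functions that are spread over the whole cloud. Bhattacharjee et al.~\cite{SfV} suggested a different family of functions. They join nearby points by resistors, join every point to a common ground, and hold a small region around a landmark at voltage one. The voltages from several landmarks serve as coordinates. Current leaks to the ground, so each voltage should be negligible far from its landmark and computable from a small part of the data.

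The appeal of the method thus rests on {\em locality}. Theorem~5.5 and Corollaries~5.6 and~7.1 of~\cite{SfV} establish it for the uniform distribution on a sphere or a disk. If the kernel has radius $r$, a kernel ball has mass $a$, and the ground weight is $\rho$, they bound the radius of the set where the voltage exceeds $\tau$ by
\begin{equation}\label{eq:old}
\frac{r\log(1/\tau)}{\log(1+\rho/a)}.
\end{equation}
In applications the distribution is unknown, and a dense filament carries current much farther than a uniform background does. One would like to know how far the voltage can be carried by {\em any} arrangement of the data.

The scaling introduced in~\cite{SfV} gives this question an unusual answer. The conductance between two regions is at most the {\em product} of their masses, the leak from a region is {\em proportional} to its mass, and the total mass is one. A long conductor must therefore be thin, and a thin conductor leaks more than a thick one relative to what it carries. As a result, the worst-case decay is faster than exponential.

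We prove the following.
\begin{itemize}
\item Among all spaces, measures and kernels of range $r$, the voltage at a given distance from the source is maximized by a chain of equally spaced point masses (Theorem~\ref{thm:chain}).
\item A closed formula bounds this maximum, and an explicit chain shows that the formula cannot be improved by more than one hop (Theorem~\ref{thm:cheb}). As $\rho\to0$, the worst-case radius is asymptotic to $r(2\arcosh\tau^{-1/2})^{2/3}\rho^{-1/3}$.
\item We find the largest volume that a given number of landmarks can cover in $\R^d$, up to constant factors (Theorem~\ref{thm:vol}). It is attained by branching networks, and dimension three is critical.
\end{itemize}

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:shape} and~\ref{sec:vol} state the results on radius and volume, and Section~\ref{sec:note} records two consequences. Section~\ref{sec:end} lists what remains open. The main proofs are in the appendices.

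\subsection{Relations to other work}
\subsubsection*{Related work on decay estimates}
The follow-up~\cite{ER} to~\cite{SfV} treats convergence and metric properties of the effective resistance between regions. For decay under an arbitrary distribution, the maximum principle gives the bound $(1+\rho)^{-L}$ after $L$ hops, and so a radius of order $r\rho^{-1}$. General estimates for reversible chains and banded matrices~\cite{Carne,DMS} improve this to $r\rho^{-1/2}$ times a logarithmic factor. Davies' method~\cite{Davies} can also exploit small degrees, but it carries a prefactor that depends on the masses at the two ends. We know of no earlier sharp bound for the present model.

\subsubsection*{Related work on extremal graphs}
The closest work is that of Vir\'ag~\cite{Virag}. He bounds the Laplace transform of a hitting time in terms of the distance and the ratio of the weights at the two ends, by decomposing a killed random walk into walks on paths. We take the idea of this decomposition from him, and Lemma~\ref{lem:path} is a variant of it. His bounds also cover simple random walk on a path, so they give no radius below order $r\rho^{-1/2}$. The additional difficulty here is the product constraint on conductances, which the paths of the decomposition do not inherit. Chains of cliques are also known to maximize the algebraic connectivity at a given diameter~\cite{WKM}. That quantity is monotone under adding edges, whereas the voltage at a point is not.

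\subsubsection*{Related work on optimal cables and networks}
Our extremal chain is a discrete tapered cable. Optimal tapers of passive dendrites have been studied under other objectives and constraints~\cite{HP,CBS,BC}. The dyadic network in our volume construction is borrowed from branched transport~\cite{Xia}. The matching upper bound uses Agmon's exponential weights~\cite{Agmon}.

\section{Grounded Resistor Graphs and Chains}\label{sec:setting}
\subsection{The grounded metric voltage function}
Let $(M,\dist)$ be a metric space with a Borel probability measure $\mu$. A {\em kernel of range $r$} is a symmetric measurable function $k:M\times M\to[0,1]$ that vanishes when $\dist(x,y)>r$. The main example is the radial kernel $\mathbf 1(\dist(x,y)\le r)$.

\begin{definition}[Grounded voltage, {\cite[Theorem 5.2]{SfV}}]
Given a measurable source $M^s\subseteq M$ and $\rho>0$, the voltage is the unique measurable $v:M\to[0,1]$ with $v=1$ on $M^s$ and
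\begin{equation}\label{eq:v}
\rho v(x)=\int_M k(x,y)\big(v(y)-v(x)\big)\,d\mu(y)\qquad\text{for }x\notin M^s.
\end{equation}
Its effective support at level $\tau\in(0,1)$ is the set $\{v\ge\tau\}$.
\end{definition}

The graph built in~\cite{SfV} on $n$ points has edge weights $k(x_i,x_j)/n^2$ and ground weights $\rho/n$. Its voltage solves~\eqref{eq:v} for the empirical measure, so our upper bounds apply to every finite point cloud. To pass back to general measures we use a form of \cite[Theorem 5.4]{SfV}. The short proof also gives existence and uniqueness of $v$.

\begin{lemma}\label{lem:approx}
The value $v(x)$ is nondecreasing in $M^s$, and is continuous in $\mu$ with respect to total variation. If $v_n$ is the voltage for the empirical measure of $x,Y_1,\dots,Y_{n-1}$, with $Y_i\sim\mu$ independent, then $\E v_n(x)\to v(x)$.
\end{lemma}
\begin{proof}
Put $(A_yu)(x)=1$ on $M^s$, and
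\[
(A_yu)(x)=\frac{k(x,y)u(y)+(1-k(x,y))u(x)}{1+\rho}
\]
elsewhere. The defining equations say that $v=\int A_yv\,d\mu(y)$. Each $A_y$ is affine and order preserving, preserves the class of $[0,1]$-valued functions, and contracts the supremum distance by $1/(1+\rho)$. Hence, for every $\mu$,
\[
\Big|v(x)-\int (A_{y_1}\cdots A_{y_N}0)(x)\,d\mu^N(y_1,\dots,y_N)\Big|\le(1+\rho)^{-N}.
\]
The integrand lies in $[0,1]$, is nondecreasing in $M^s$, and does not depend on $\mu$. This gives the first two claims. For the last, note that $N$ draws from the empirical measure select $Y_i$ with $N$ distinct indices, with probability tending to one.
\end{proof}

\subsection{Chains}
\begin{definition}[Chain]
The chain with probability vector $(m_1,\dots,m_L)$ is the space $\{0,1,\dots,L\}$ with the radial kernel of radius one, mass $m_j$ at $j$, mass $m_0=0$ at $0$, and source $\{L\}$. We write $\Phi_L(\rho)$ for the maximum of the voltage at $0$ over all such vectors.
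\end{definition}
On a chain, \eqref{eq:v} reads
\begin{equation}\label{eq:chain}
\rho v_j=m_{j+1}(v_{j+1}-v_j)-m_{j-1}(v_j-v_{j-1})
\end{equation}
for $1\le j<L$, together with $v_0=v_1m_1/(m_1+\rho)$.

\section{The worst-case shape of the voltage function}\label{sec:shape}
\subsection{Sharp decay bounds}
Our first theorem says that no geometry carries voltage farther than a chain.

\begin{theorem}\label{thm:chain}
Let $L\ge1$ be an integer. For every $M$, $\mu$, $M^s$, $\rho$ and every kernel of range $r$,
\[
\dist(x,M^s)>(L-1)r\quad\Longrightarrow\quad v(x)\le\Phi_L(\rho).
\]
\end{theorem}

The second theorem evaluates $\Phi_L$ to within one hop. Let $T_L$ be the Chebyshev polynomial, defined by $T_L(\cosh\theta)=\cosh L\theta$, and put
\[
U_L(\rho)=\frac{2}{1+T_L(1+\rho L/2)}=\frac1{\cosh^2\big(L\arsinh\frac12\sqrt{\rho L}\big)}.
\]

\begin{theorem}\label{thm:cheb}
For all $L\ge1$ and $\rho>0$, we have $U_{L+1}(\rho)\le\Phi_L(\rho)\le U_L(\rho)$.
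\end{theorem}

There are three regimes as $L\to\infty$.
\begin{itemize}
\item If $\rho L^3\to z$, then $\Phi_L(\rho)\to\cosh^{-2}(\sqrt z/2)$.
\item If $\rho L^3\to\infty$ and $\rho L\to0$, then $\log(1/\Phi_L)\sim\rho^{1/2}L^{3/2}$.
\item If $\rho L\to\infty$, then $\log(1/\Phi_L)\sim L\log(\rho L)$.
\end{itemize}
The two theorems immediately give the optimal distribution-free form of \cite[Corollary 7.1]{SfV}.

\begin{corollary}[Worst-case support radius]\label{cor:radius}
Let $L_\tau$ be the positive real solution of
\[
L\arsinh\tfrac12\sqrt{\rho L}=\arcosh\tau^{-1/2}.
\]
The largest possible distance from the source to a point with $v\ge\tau$ is either $r\lfloor L_\tau\rfloor$ or $r(\lfloor L_\tau\rfloor-1)$. For fixed $\tau$ and $\rho\to0$,
\[
L_\tau\sim\big(2\arcosh\tau^{-1/2}\big)^{2/3}\rho^{-1/3}.
\]
\end{corollary}

For $\rho=10^{-6}$ and $\tau=10^{-2}$, the worst case is $328$ or $329$ hops, while the maximum principle allows about $4.6$ million. Even for uniform data, the corollary improves on~\eqref{eq:old} when $\rho\ll a^{3/2}$. For larger $\rho$, a bound that uses uniformity can be the smaller one.

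\subsection{Examples}
\paragraph{An explicit chain.}
The lower bound in Theorem~\ref{thm:cheb} comes from the masses
\[
m_j\propto\sinh(j\eta)\cosh((L-j)\eta),\qquad \sinh\eta=\tfrac12\sqrt{\rho(L+1)}.
\]
For this chain, the voltage at $0$ is exactly $\cosh\eta/(\cosh(L\eta)\cosh((L+1)\eta))$. When $\rho L^3$ is small, the masses grow almost linearly toward the source.

\paragraph{The sphere and the disk.}
The worst case already occurs on the spaces studied in~\cite{SfV}. Let $M$ be a sphere or a disk with its geodesic distance and the radial kernel. Let $M^s$ be a closed ball of positive radius, let $\Delta=\dist(x,M^s)>0$, and put $L=\lceil\Delta/r\rceil$. On a shortest path from $x$ to the center of the ball, place the optimal mass $m_j$ at distance $j\Delta/L$ from $x$. Only the last atom lies in the source. Only consecutive points are joined, because $2\Delta/L>r$ when $L\ge2$. Thus $v(x)=\Phi_L(\rho)$.

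Smoothness does not help either. If $\Delta<Lr$, enlarge the spacing slightly, so that the last atom is interior to $M^s$. Each atom can then be replaced by a narrow smooth bump without changing $v(x)$. Mixing in a little uniform measure gives, by Lemma~\ref{lem:approx}, smooth positive densities with $v(x)$ arbitrarily close to $\Phi_L(\rho)$.

\section{Covering a domain with localized voltage functions}\label{sec:vol}
A chain spends all of its mass on one direction. An embedding needs to cover a region, since all points outside the effective supports receive the same coordinates once small voltages are discarded. For $t\ge1$, put
\[
\Psi_d(t)=\begin{cases}t^{d/3},&d=1,2,\\ t/(1+\log t)^3,&d=3,\\ t,&d\ge4.\end{cases}
\]
In this section and Appendix~\ref{app:vol}, the positive constants $c,C$ depend only on $d$ and $\tau$.

\begin{theorem}\label{thm:vol}
Let $M=\R^d$, and let $v_1,\dots,v_\ell$ be the voltages of $\ell$ sources, each contained in a ball of radius $r$. Suppose that $\ell\rho\le1$.
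\begin{itemize}
\item[(a)] For every $\mu$ and every kernel of range $r$,
\[
\vol\{\max\nolimits_i v_i\ge\tau\}\le C r^d\,\ell\,\Psi_d\big(1/(\ell\rho)\big).
\]
\item[(b)] For the radial kernel, there are a measure $\mu$ and $\ell$ source balls of radius $r$ for which this volume is at least $c\,r^d\,\ell\,\Psi_d(1/(\ell\rho))$.
\end{itemize}
If instead $\ell\rho>1$, the volume is at most $Cr^d\ell$.
\end{theorem}

A ball with the radius of Corollary~\ref{cor:radius} has volume of order $r^d\rho^{-d/3}$. In the plane, one landmark can cover a constant fraction of that volume. In dimension three, it falls short by a factor of order exactly $\log^3(1/\rho)$. Solving the upper bounds for $\ell$ gives the following.

\begin{corollary}[Number of landmarks]
Suppose that the effective supports of $\ell$ such sources cover a set of volume $Vr^d$ in $\R^d$. Whatever the distribution of the data,
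\[
\ell\ge cV\min(1,\rho V)^{d/(3-d)}\quad\text{for }d\le2,\qquad
\ell\ge cV\exp\big(-C(\rho V)^{-1/3}\big)\quad\text{for }d=3.
\]
In every dimension, $\ell\ge cV$ once $\rho V\ge C$.
\end{corollary}

In the last case, the landmarks are so numerous that their source balls alone could cover a constant fraction of the volume.

\section{A note on computation and hitting times}\label{sec:note}
Suppose that~\eqref{eq:v} is solved only within distance $(L-1)r$ of the source, with the voltage set to zero beyond that. By the maximum principle and Theorems~\ref{thm:chain} and~\ref{thm:cheb}, the error is at most $U_L(\rho)$ everywhere. The neighborhood needed for each landmark can therefore be fixed before any data is seen.

The theorems also have a consequence for ordinary graphs.

\begin{corollary}
On a connected simple graph with $n$ vertices, run the random walk that crosses each incident edge at rate one. Let $\mathcal T$ be the hitting time of a set at graph distance $L\ge1$ from the starting vertex. Then $\E e^{-\beta\mathcal T}\le U_L(\beta/n)$ for all $\beta>0$, and $\E\mathcal T\ge L^3/(4n)$.
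\end{corollary}
\begin{proof}
As a function of the starting vertex, $\E e^{-\beta\mathcal T}$ solves~\eqref{eq:v} for the uniform measure, the adjacency kernel, and $\rho=\beta/n$. Differentiating the resulting bound at $\beta=0$ gives the second claim.
\end{proof}

The constant $1/4$ is optimal. Take the chain with $m_j\propto j$, and replace atom $j$ by about $nm_j$ vertices. As $n\to\infty$,
\[
n\,\E\mathcal T\to\frac1{m_1}+\sum_{j=1}^{L-1}\frac{m_1+\dots+m_j}{m_jm_{j+1}}=\frac{L(L+1)^2}4.
\]

\section{Conclusion and future work}\label{sec:end}
For kernels of finite range, grounded voltages are local under every distribution. We have found the worst-case support radius to within one hop, and the worst-case volume to within a constant factor.

Two questions remain. Our proofs use the finite range of the kernel, and we have not determined the worst case for the Gaussian kernel. We also do not know the sharp constants in Theorem~\ref{thm:vol}.

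\begin{thebibliography}{99}
\bibitem{SfV} R. Bhattacharjee, A. Cloninger, Y. Freund and A. Oslandsbotn. Structure from voltage. arXiv:2203.00063, 2022.
\bibitem{ER} R. Bhattacharjee, A. Cloninger, Y. Freund and A. Oslandsbotn. Effective resistance in metric spaces. arXiv:2306.15649, 2023.
\bibitem{Carne} T. K. Carne. A transmutation formula for Markov chains. {\em Bull. Sci. Math.} 109, 1985.
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. {\em Math. Comp.} 43, 1984.
\bibitem{Davies} E. B. Davies. Large deviations for heat kernels on graphs. {\em J. London Math. Soc.} 47, 1993.
\bibitem{Virag} B. Vir\'ag. Fast graphs for the random walker. {\em Probab. Theory Related Fields} 124, 2002. arXiv:math/0102200.
\bibitem{WKM} H. Wang, R. E. Kooij and P. Van Mieghem. Graphs with given diameter maximizing the algebraic connectivity. {\em Linear Algebra Appl.} 433, 2010.
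\bibitem{HP} A. Henrot and Y. Privat. Shape minimization of dendritic attenuation. {\em Appl. Math. Optim.} 57, 2008.
\bibitem{CBS} H. Cuntz, A. Borst and I. Segev. Optimization principles of dendritic structure. {\em Theor. Biol. Med. Model.} 4:21, 2007.
\bibitem{BC} A. D. Bird and H. Cuntz. Optimal current transfer in dendrites. {\em PLoS Comput. Biol.} 12, 2016.
\bibitem{Xia} Q. Xia. Optimal paths related to transport problems. {\em Commun. Contemp. Math.} 5, 2003.
\bibitem{Agmon} S. Agmon. {\em Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.
\bibitem{BFG} L. Bertini, A. Faggionato and D. Gabrielli. Flows, currents, and cycles for Markov chains: large deviation asymptotics. {\em Stochastic Process. Appl.} 125, 2015.
\bibitem{DPZ} R. J. Duffin, E. L. Peterson and C. Zener. {\em Geometric Programming}. Wiley, 1967.
\end{thebibliography}

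\appendix
\section{Proofs from Section~\ref{sec:shape}}
We first compare a network with a random path. We then turn the path into a relaxed chain, in which a vertex may present different masses to its two neighbors. The relaxed problem is convex, and each theorem follows by exhibiting a stationary point.

\subsection{Reduction to a random path}
A {\em network} is a finite set $X$ with symmetric conductances $c(x,y)\ge0$, leaks $\gamma(x)\ge0$ and a source $X^s$. Put
\[
(Hu)(x)=\gamma(x)u(x)+\sum_yc(x,y)\big(u(x)-u(y)\big).
\]
The voltage equals $1$ on $X^s$ and satisfies $Hv=0$ elsewhere.

A {\em ladder} is a network on a path $0,\dots,J$ with source $J$, resistance $R_j$ between $j-1$ and $j$, and leaks $\gamma_j$. The leak at $J$ plays no role. Kirchhoff's law gives $v_j=v_{j-1}+R_j\sum_{i<j}\gamma_iv_i$. By induction, the {\em attenuation} $P=v_J/v_0$ is
\begin{equation}\label{eq:P}
P=1+\sum_{q\ge1}\ \sum_{0\le i_1<j_1\le i_2<\dots\le i_q<j_q\le J}\gamma_{i_1}R_{j_1}\cdots\gamma_{i_q}R_{j_q}.
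\end{equation}
Setting a resistance to zero merges its endpoints and adds their leaks. By~\eqref{eq:P}, this cannot increase $P$.

\begin{lemma}\label{lem:path}
Consider a network with positive leaks, and a vertex $o\notin X^s$ with $v(o)>0$. There are a function $h\ge0$, vanishing on $X^s$, and a random simple path $\pi$ from $o$ to $X^s$ with the following property. Let $f(x,y)$ be the probability that $\pi$ steps from $x$ to $y$. Make $\pi$ a ladder by giving each step $(x,y)$ the resistance $f(x,y)/c(x,y)$ and choosing any leaks $\tilde\gamma\ge0$, which may depend on $\pi$. Then its attenuation $P_\pi$ satisfies
\[
\E\Big[\log P_\pi-\sum_{x\in\pi}h(x)\tilde\gamma(x)\Big]\le\log\frac1{v(o)}-\sum_{x\in X}h(x)\gamma(x).
\]
\end{lemma}
\begin{proof}
Work in the component of $o$, where $v>0$, and put $h=0$ elsewhere. Let $g$ vanish on $X^s$ and solve $Hg=\mathbf 1_o/v(o)$ off $X^s$. Then $g\ge0$ by the maximum principle. Put
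\[
h=gv,\qquad \phi(x,y)=c(x,y)\big(g(x)v(y)-g(y)v(x)\big).
\]
Off $X^s$ we have $\sum_y\phi(x,y)=(vHg-gHv)(x)=\mathbf 1_o(x)$. So $\phi$ is a unit flow from $o$ to $X^s$. It is positive only where $g/v$ strictly decreases, so it has no cycles and never leaves $X^s$. It is therefore a convex combination of simple paths that follow its direction. This defines $\pi$, with $f=\max(\phi,0)$.

For $t>0$, consider the following expression, familiar from large deviations of currents~\cite{BFG}:
\[
\Lambda_{xy}(t)=\phi(x,y)\log t-c(x,y)\big[h(x)(t-1)+h(y)(1/t-1)\big].
\]
It is concave in $\log t$ and stationary at $t=v(y)/v(x)$. Its maximum $\Lambda^*_{xy}$ is symmetric in $x,y$ and is at least $\Lambda_{xy}(1)=0$. Off $X^s$ we have $\sum_yc(x,y)(v(y)/v(x)-1)=\gamma(x)$. Summing over unordered edges, and using that $\phi$ is a unit flow, gives
\[
\sum_{\{x,y\}}\Lambda^*_{xy}=\log\frac1{v(o)}-\sum_xh(x)\gamma(x).
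\]
Let $\tilde v$ be the voltage of the ladder on $\pi$, whose conductances are $c/f$. The same computation on the ladder gives
\[
\log P_\pi-\sum_{x\in\pi}h(x)\tilde\gamma(x)=\sum_{(x,y)\in\pi}\frac{\Lambda_{xy}(\tilde v(y)/\tilde v(x))}{f(x,y)}\le\sum_{(x,y)\in\pi}\frac{\Lambda^*_{xy}}{f(x,y)}.
\]
The expectation of the last sum is at most $\sum_{\{x,y\}}\Lambda^*_{xy}$.
\end{proof}

\subsection{Reduction to a relaxed chain}
Fix weights $a_0,\dots,a_{L-1},b_1,\dots,b_L\in(0,1]$ with $a_j+b_j=1$ for $1\le j<L$. A {\em relaxed chain} $\mathbf z$ consists of positive numbers $m_1^-,\dots,m_L^-$ and $m_1^+,\dots,m_{L-1}^+$. Let $P(\mathbf z)$ be the attenuation of the ladder on $1,\dots,L$ with
\begin{equation}\label{eq:relaxed}
R_j=\frac1{m_{j-1}^+m_j^-}\quad(2\le j\le L),\qquad\gamma_j=\rho(b_jm_j^-+a_jm_j^+)\quad(1\le j<L).
\end{equation}
For $L=1$, this means $P(\mathbf z)=1$. Define
\[
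F(\mathbf z)=\log\Big(1+\frac{\rho a_0}{m_1^-}\Big)+\log P(\mathbf z),\qquad W(\mathbf z)=\sum_{j=1}^Lb_jm_j^-+\sum_{j=1}^{L-1}a_jm_j^+.
\]

\begin{proposition}\label{prop:relax}
In the setting of Theorem~\ref{thm:chain}, let $\dist(o,M^s)>(L-1)r$. For every $\lambda>0$,
\[
v(o)\le\exp\Big(\lambda-\inf_{\mathbf z}\big(F(\mathbf z)+\lambda W(\mathbf z)\big)\Big).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:approx}, we may assume that $\mu$ has finite support containing $o$. We may also assume that $v(o)>0$. Then $v$ is the voltage of the network with $c(x,y)=k(x,y)\mu(x)\mu(y)$ and $\gamma=\rho\mu$. Take $h$ and $\pi$ from Lemma~\ref{lem:path}. Let $X_j$ be the set of vertices at graph distance $j$ from $o$, and put
\[
p=\rho h+\lambda,\qquad Q_j=\sum_{x\in X_j}p(x)\mu(x).
\]

The source misses $X_0,\dots,X_{L-1}$. So for $1\le j\le L$, the path $\pi$ has a first vertex $y_j$ in $X_j$, whose predecessor $x_j$ lies in $X_{j-1}$. These vertices occur in the order $o=x_1,y_1,x_2,y_2,\dots$, where $y_j=x_{j+1}$ is allowed. Define positive random numbers $m_{j-1}^+$, $m_j^-$ and $t_j$, for $1\le j\le L$, by
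\[
m_{j-1}^+m_j^-=\frac{c(x_j,y_j)}{f(x_j,y_j)},\qquad t_j=a_{j-1}m_{j-1}^+\,p(x_j)=b_jm_j^-\,p(y_j).
\]
Omitting $m_0^+$ leaves a random relaxed chain $\mathbf z$.

The probability that $(x_j,y_j)=(x,y)$ is at most $f(x,y)$. Since $k\le1$, it follows that
\[
\E t_j^2\le a_{j-1}b_j\sum_{x\in X_{j-1},\,y\in X_j}c(x,y)p(x)p(y)\le a_{j-1}b_jQ_{j-1}Q_j.
\]
Hence $2\E t_j\le a_{j-1}Q_{j-1}+b_jQ_j$. As $\mu$ has total mass one,
\begin{equation}\label{eq:budget}
2\sum_{j=1}^L\E t_j\le\sum_{j=0}^LQ_j\le\sum_xh(x)\gamma(x)+\lambda.
\end{equation}

Now choose the leaks $\tilde\gamma$ on $\pi$. For each $j$, add $\rho a_{j-1}m_{j-1}^+$ at $x_j$ and $\rho b_jm_j^-$ at $y_j$. By the definition of $t_j$,
\begin{equation}\label{eq:cost}
\sum_{x\in\pi}h(x)\tilde\gamma(x)+\lambda W(\mathbf z)\le2\sum_{j=1}^Lt_j.
\end{equation}
Set the resistance of every step other than the $(x_j,y_j)$ to zero. What remains is the ladder~\eqref{eq:relaxed}, extended by a vertex $0$ with $\gamma_0R_1=\rho a_0/m_1^-$. In~\eqref{eq:P}, keep only the terms that omit $\gamma_0$ or contain $\gamma_0R_1$. Their sum is $(1+\gamma_0R_1)P(\mathbf z)$, so $\log P_\pi\ge F(\mathbf z)$. Combining this with \eqref{eq:cost}, \eqref{eq:budget} and Lemma~\ref{lem:path} gives
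\[
\E\big[F(\mathbf z)+\lambda W(\mathbf z)\big]\le\log\frac1{v(o)}+\lambda.\qedhere
\]
\end{proof}

For positive $m_1,\dots,m_L$, let $\mathbf z^*$ be the relaxed chain with $m_j^\pm=m_j$. At $\mathbf z^*$, define
\[
s_1=\frac{\rho a_0}{m_1+\rho a_0},\qquad s_j=R_j\frac{\partial\log P}{\partial R_j}\quad(2\le j\le L),\qquad q_j=\frac{\partial\log P}{\partial\gamma_j}\quad(1\le j<L),
\]
and put $q_L=0$. All $s_j$ are positive by~\eqref{eq:P}. Neither these numbers nor $F(\mathbf z^*)$ and $W(\mathbf z^*)$ depend on the weights $a_j,b_j$ with $1\le j<L$.

\begin{lemma}\label{lem:cert}
Suppose that $W(\mathbf z^*)=1$ and that, for some $\lambda>0$,
\begin{equation}\label{eq:cert}
s_j=b_jm_j(\rho q_j+\lambda)\quad(1\le j\le L),\qquad s_{j+1}=a_jm_j(\rho q_j+\lambda)\quad(1\le j<L).
\end{equation}
Then $v(o)\le e^{-F(\mathbf z^*)}$ in the setting of Proposition~\ref{prop:relax}.
\end{lemma}
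\begin{proof}
By~\eqref{eq:P}, both $e^F$ and $W$ are sums, with positive coefficients, of products of powers of the $m_j^\pm$. As in geometric programming~\cite{DPZ}, it follows that $F+\lambda W$ is convex in the variables $\log m_j^\pm$. The equations~\eqref{eq:cert} say that its derivatives in $\log m_j^-$ and $\log m_j^+$ vanish at $\mathbf z^*$. Its infimum is therefore $F(\mathbf z^*)+\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}
Take $a_0=b_L=1$. For a positive probability vector $(m_j)$, we have $W(\mathbf z^*)=1$, and $e^{-F(\mathbf z^*)}$ is the voltage at $0$ in the corresponding chain. Choose a vector attaining $\Phi_L(\rho)$. Its entries are positive, since otherwise the voltage at $0$ would vanish. There is thus a Lagrange multiplier $\lambda$ with
\[
s_j+s_{j+1}=m_j(\rho q_j+\lambda)\quad(1\le j<L),\qquad s_L=\lambda m_L.
\]
In particular, $\lambda>0$. For $1\le j<L$, choose $b_j=s_j/(s_j+s_{j+1})$ and $a_j=1-b_j$. Then~\eqref{eq:cert} holds, and Lemma~\ref{lem:cert} proves the theorem.\qed

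\subsection{Proof of Theorem~\ref{thm:cheb}}
For $\eta>0$, write $C_j=\cosh j\eta$ and $S_j=\sinh j\eta$. Put
\[
\kappa=\frac{\rho}{2S_1^2S_L},\qquad m_j=\kappa S_jC_{L-j},\qquad u_j=\frac{C_j}{C_{L-j}},\qquad g_j=\frac{S_{L-j}}{S_j}\quad(j\ge1\text{ for }g_j).
\]
The addition formulas give
\begin{equation}\label{eq:diff}
u_j-u_{j-1}=\frac{S_1S_L}{C_{L-j}C_{L-j+1}},\qquad g_{j-1}-g_j=\frac{S_1S_L}{S_{j-1}S_j}.
\end{equation}
For $u$ and $g$, the right side of~\eqref{eq:chain} is therefore, respectively,
\[
\kappa S_1S_L\frac{S_{j+1}-S_{j-1}}{C_{L-j}}=\rho u_j,\qquad
\kappa S_1S_L\frac{C_{L-j+1}-C_{L-j-1}}{S_j}=\rho g_j.
\]
So $u$ solves~\eqref{eq:chain} for $1\le j<L$, and $g$ solves it for $2\le j<L$. Since $2S_jC_{L-j}=S_L+S_{2j-L}$, we also have
\begin{equation}\label{eq:mass}
\sum_{j=1}^Lm_j=\frac{\rho(L+1)}{4S_1^2},\qquad m_L=\frac{\rho}{2S_1^2}.
\end{equation}

\paragraph{Lower bound.}
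Choose $\eta$ with $4S_1^2=\rho(L+1)$, so that $(m_j)$ is a probability vector. The voltage at $0$ is
\[
\frac{m_1}{m_1+\rho}\cdot\frac{u_1}{u_L}=\frac{C_{L-1}}{C_{L-1}+2S_1S_L}\cdot\frac{C_1}{C_{L-1}C_L}=\frac{C_1}{C_LC_{L+1}}\ge\frac1{C_{L+1}^2}=U_{L+1}(\rho).
\]

\paragraph{Upper bound.}
Choose $\eta$ with $4S_1^2=\rho L$, and let all weights $a_j,b_j$ equal $1/2$. By~\eqref{eq:mass}, $W(\mathbf z^*)=\sum_jm_j-m_L/2=1$. Put
\[
\omega=\kappa^2S_1C_1S_LC_L,\qquad s=\frac{S_1S_L}{C_1C_L},\qquad\lambda=\frac\rho\omega.
\]

We first compute the derivatives of $\log P$ for $L\ge2$. Let $H$ be the symmetric operator of the ladder~\eqref{eq:relaxed}. Then $Hu$ is supported on $\{L\}$, $Hg$ is supported on $\{1,L\}$, and $g_L=0$. From $\langle Hg,u\rangle=\langle g,Hu\rangle=0$ we get
\[
(Hg)_1u_1=m_{L-1}m_Lg_{L-1}u_L=\omega.
\]
Perturb the ladder while keeping $u_L$ fixed. To first order, $(\delta H)u+H\,\delta u=0$ off $L$. Pairing with $g$ gives $\delta\log P=-\delta u_1/u_1=\langle g,(\delta H)u\rangle/\omega$. With~\eqref{eq:diff}, this yields
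\[
q_j=\frac{g_ju_j}\omega,\qquad s_j=\frac{m_{j-1}m_j(u_j-u_{j-1})(g_{j-1}-g_j)}{\omega}=s\quad(j\ge2).
\]
The formula for $q_j$ also holds at $j=L$, including when $L=1$. Directly, $s_1=S_1S_L/(C_{L-1}+S_1S_L)=s$. Finally,
\[
m_j(\rho q_j+\lambda)=\frac{\rho\kappa}{\omega}\big(C_jS_{L-j}+S_jC_{L-j}\big)=\frac{\rho\kappa S_L}{\omega}=2s.
\]
Thus~\eqref{eq:cert} holds. Applying Lemma~\ref{lem:cert} to the voltage of an optimal chain, we conclude that
\[
\Phi_L(\rho)\le(1-s)\frac{u_1}{u_L}=\frac{C_{L-1}}{C_1C_L}\cdot\frac{C_1}{C_{L-1}C_L}=\frac1{C_L^2}=U_L(\rho).
\]
This completes the proof.\qed

\section{Proofs from Section~\ref{sec:vol}}\label{app:vol}
By scaling, we take $r=1$.

\subsection{Proof of Theorem~\ref{thm:vol}(a)}
Let $v$ be the voltage of the union $M^s$ of the sources. By Lemma~\ref{lem:approx}, $v\ge\max_iv_i$, so it suffices to bound the volume of $\Omega=\{v\ge\tau\}$.

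Identify $z\in\Z^d$ with the cell $z+[0,1)^d$, and write $z\sim z'$ if $\|z-z'\|_\infty\le1$. The kernel joins points only when their cells are related in this way. Let $Z$ and $Z_0$ be the sets of cells that meet $\Omega$ and $M^s$, respectively, and put $m(z)=\mu(\Omega\cap z)$. Then $\vol\Omega\le|Z|$ and $|Z_0|\le3^d\ell$.

\paragraph{Step 1: a Poincar\'e inequality.}
For $x\in\Omega\setminus M^s$, the points outside $\Omega$ make a nonpositive contribution to~\eqref{eq:v}. Hence
\begin{equation}\label{eq:super}
\rho\tau\le\int_\Omega k(x,y)\big(v(y)-v(x)\big)\,d\mu(y).
\end{equation}
In particular,
\begin{equation}\label{eq:local}
\sum_{z'\sim z}m(z')\ge\rho\tau\qquad\text{for }z\in Z\setminus Z_0.
\end{equation}
Summing gives $|Z|\le3^d(\ell+1/(\rho\tau))$. This settles the case $d\ge4$ and the case $\ell\rho>1$.

Let $\varphi$ be a function on $Z$ that vanishes on $Z_0$, viewed as a function on $\Omega$. Put $u=2-v\in[1,2]$. Multiply~\eqref{eq:super} by $\varphi(x)^2/u(x)$, integrate over $\Omega$, and symmetrize. Picone's elementary inequality
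\[
\big(u(x)-u(y)\big)\Big(\frac{\varphi(x)^2}{u(x)}-\frac{\varphi(y)^2}{u(y)}\Big)\le\big(\varphi(x)-\varphi(y)\big)^2
\]
then gives
\begin{equation}\label{eq:poincare}
\rho\tau\|\varphi\|^2\le\sum_{z\sim z'}m(z)m(z')\big(\varphi(z)-\varphi(z')\big)^2.
\end{equation}
Here $\|\varphi\|^2=\sum_Zm\varphi^2$, and the sum is over ordered pairs in $Z$. Every connected component of $Z$ meets $Z_0$. Otherwise it would have positive mass by~\eqref{eq:local}, and its indicator would violate~\eqref{eq:poincare}.

\paragraph{Step 2: short paths to the source.}
We construct $w:Z\to(0,\infty)$ with $\sum_Zw\le C$ such that each $z\in Z$ is reached by a path $z_0\sim z_1\sim\dots\sim z_J=z$ in $Z$, with $z_0\in Z_0$ and
\begin{equation}\label{eq:short}
\sum_{j=1}^Jw(z_j)^{-1/2}\le\frac1\beta,\qquad\text{where }\beta^2=\frac{\rho\tau}{24\cdot3^d}.
\end{equation}

Give each edge $z\sim z'$ in $Z$ the length $(\min(m(z),m(z'))+\rho)^{-1/2}$. Let $f$ be the resulting distance to $Z_0$, and put $E=e^{\beta f}$. The lengths are at most $\rho^{-1/2}\le1/(2\beta)$, so $E(z')^2\le3E(z)^2$ for $z\sim z'$. By the mean value theorem,
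\[
m(z)m(z')\big(E(z)-E(z')\big)^2\le3\beta^2\big(m(z)E(z)^2+m(z')E(z')^2\big).
\]
Applying~\eqref{eq:poincare} to $E-1$ gives $\|E-1\|\le\frac12\|E\|$. Since $\|1\|\le1$, it follows that $\|E\|\le2$.

Put $w=(m+\rho)E^2$. Using~\eqref{eq:local} and $\ell\rho\le1$, we find
\[
\sum_Zw\le\|E\|^2+\rho|Z_0|+3^{d+1}\tau^{-1}\|E\|^2\le C.
\]
Along a shortest path from $Z_0$ to $z$,
\[
w(z_j)^{-1/2}\le\big(f(z_j)-f(z_{j-1})\big)e^{-\beta f(z_j)}\le\int_{f(z_{j-1})}^{f(z_j)}e^{-\beta t}\,dt.
\]
Summing over $j$ proves~\eqref{eq:short}.

\paragraph{Step 3: counting over scales.}
Fix an integer $K\ge1$. Call $z\in Z$ {\em far} if its sup-norm distance from $Z_0$ is at least $2^K$, and let $N$ be the number of far cells. Then $|Z|\le N+C\ell2^{dK}$.

Let $z$ be far and $0\le i<K$. On the path to $z$, choose one cell at each sup-norm distance $2^i,\dots,2^{i+1}-1$ from $z$. These $2^i$ cells lie outside $Z_0$. Let $\sigma_i(z)$ be the sum of $w^{-1/2}$ over them. By~\eqref{eq:short}, $\sum_i\sigma_i(z)\le1/\beta$.

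If $\sigma_i(z)\le B$, then at least half of the chosen cells have $w\ge t_i$, where $t_i=4^i/(4B^2)$. A given cell is chosen at scale $i$ for at most $2^{(i+2)d}$ cells $z$. Double counting gives
\begin{equation}\label{eq:count}
\#\{z\text{ far}:\sigma_i(z)\le B\}\le C\,2^{(d-1)i}\,\#\{w\ge t_i\}\le CB^2\,2^{(d-3)i}\;t_i\,\#\{w\ge t_i\}.
\end{equation}

Write $t=1/(\ell\rho)\ge1$. For $d\le2$, take $B=1/\beta$ and $i=K-1$. Since $t_i\#\{w\ge t_i\}\le\sum_Zw$, we get $N\le C\,2^{(d-3)K}/\rho$. The least $K\ge1$ with $2^K\ge t^{1/3}$ gives $|Z|\le C\ell t^{d/3}$.

For $d=3$, take $B=2/(\beta K)$. Every far cell has $\sigma_i\le B$ for at least $K/2$ values of $i$. The $t_i$ grow geometrically, so $\sum_it_i\#\{w\ge t_i\}\le\frac43\sum_Zw$. Summing~\eqref{eq:count} over $i$ therefore gives $NK/2\le CB^2$, that is, $N\le C/(\rho K^3)$. The least $K\ge1$ with $2^K\ge t^{1/4}$ gives
\[
|Z|\le C\ell t^{3/4}+\frac{C\ell t}{(1+\log t)^3}\le C\ell\,\Psi_3(t).
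\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:vol}(b)}
It suffices to treat $\ell=1$. For general $\ell$, take $\ell$ distant copies of the example for ground weight $\ell\rho$, each with total mass $1/\ell$.

\paragraph{The network.}
Let $K\ge1$, $D=2^K$ and $G=\{0,\dots,D-1\}^d$. Place $G$ in $\R^d$ with spacing $d^{-1/2}$, and let the source be the unit ball at the origin. For $0\le i<K$, the set $G_i=G\cap2^i\Z^d$ has $n_i=(D/2^i)^d$ points. Join each $z\in G_i$ to its parent $2^{i+1}\lfloor z/2^{i+1}\rfloor$ by a shortest lattice path $\Gamma_{i,z}$. This path lies in $G$ and has at most $d2^i$ edges.

Let $\theta_i\propto2^{(3-d)i/3}$, with $\sum_{i<K}\theta_i=1$. For each path $\Gamma_{i,z}$, add mass
\[
w_i=\frac{\theta_i}{4d2^in_i}
\]
at each of its vertices. Each path of level $i$ receives at most $\theta_i/(2n_i)$, so the total is at most $1/2$. Add a further $1/(2D^d)$ at each point of $G$, and put the remaining mass at the origin. This defines $\mu$.

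\paragraph{The mean voltage drop.}
Let $u=1-v$ and
\[
\mathcal E=\sum_{\{x,y\}}k(x,y)\mu(x)\mu(y)\big(u(x)-u(y)\big)^2.
\]
Multiplying~\eqref{eq:v} by $u(x)\mu(x)$ and summing gives $\mathcal E=\rho\int uv\,d\mu\le\rho\int u\,d\mu$.

Route the mass of each path along that path, and then through successive parents to the origin. Route the uniform mass at $z$ in the same way, starting along $\Gamma_{0,z}$. Each path of level $i$ has $n_{i'}/n_i$ descendants of level $i'\le i$, so it carries mass at most $1/n_i$. Since $u$ vanishes at the origin,
\[
\int u\,d\mu\le\sum_{i<K}\frac1{n_i}\sum_{z\in G_i}\ \sum_{\{x,y\}\in\Gamma_{i,z}}|u(x)-u(y)|.
\]
On a lattice edge we have $k(x,y)=1$, and $\mu(x)\mu(y)$ is at least the sum of $w_i^2$ over the paths that contain the edge. The Cauchy--Schwarz inequality now gives $(\int u\,d\mu)^2\le\mathcal R_K\,\mathcal E$, where
\[
\mathcal R_K=\sum_{i<K}\frac{n_i\,d2^i}{(n_iw_i)^2}=16d^3D^d\Big(\sum_{i<K}2^{(3-d)i/3}\Big)^3.
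\]
Hence $\int u\,d\mu\le\rho\mathcal R_K$. The order of $\mathcal R_K$ is $D^3$ for $d\le2$, $D^3K^3$ for $d=3$, and $D^d$ for $d\ge4$.

\paragraph{The covered volume.}
Let $\epsilon=\epsilon(d,\tau)>0$ be small. If $\rho\mathcal R_1>\epsilon$, then $\Psi_d(1/\rho)\le C$, and the source ball itself has the required volume. Otherwise, take the largest $K$ with $\rho\mathcal R_K\le\epsilon$. Then $K\le C(1+\log(1/\rho))$, and maximality gives $D^d\ge c\,\Psi_d(1/\rho)$.

Call an atom {\em bad} if its voltage is below $\sqrt\tau$. Every atom has mass at least $1/(2D^d)\ge\rho/\epsilon$. By Markov's inequality, at most $2\epsilon D^d/(1-\sqrt\tau)$ atoms are bad. For small $\epsilon$, the unit balls around them cover at most half of the cube $[0,Dd^{-1/2})^d$.

Any other point $x$ of the cube is within distance one of some atom, and of no bad atom. Either $x$ lies in the source, or~\eqref{eq:v} gives $v(x)\ge\sqrt\tau/(1+\epsilon)\ge\tau$. Thus $\vol\{v\ge\tau\}\ge\frac12d^{-d/2}D^d\ge c\,\Psi_d(1/\rho)$.\qed

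\end{document}
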